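\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\widetilde X}
\DeclareMathOperator{\dv}{div}

\title{Drift estimation for rough processes:\\ the exact cost of discrete sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The drift of a $d$-dimensional stochastic Volterra equation with additive noise is an unknown periodic function of Sobolev smoothness $s$. The kernel is of order $u^{H-1/2}$ near zero, with $0<H<1/2$. We find the minimax rate for estimating the drift from $n$ observations with step $h$, uniformly over all $h$ below a fixed constant. The rate is $(nh)^{-s/(2s+d)}+n^{-s/(2s+d+1/H)}$ for gradient drifts. For general drifts in dimension $d\ge2$, the second term becomes $(nh^{-2H})^{-s/(2s+d+2+1/H)}$. This gives a fast sampling condition which is both necessary and sufficient. We also show that no deterministic design with bounded mean spacing improves on $n^{-s/(2s+d+1/H)}$: roughness costs as much as $1/H$ additional dimensions.
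\end{abstract}

\section{Introduction}

Replacing the time derivative in a stochastic differential equation by a Caputo derivative of order $\alpha\in(1/2,1)$ gives a model with memory, ${}^CD^\alpha_{0+}X=b(X)+\dot B$. In integrated form it is the Volterra equation
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^tK(t-r)\,dZ_r,\qquad Z_t=B_t+\int_0^tb(X_r)\,dr,
\end{equation}
with $K(u)=u^{\alpha-1}/\Gamma(\alpha)$. The solution is neither a Markov process nor a semimartingale. Its increments over a time $h$ are of order $h^H$, where $H=\alpha-1/2$. Equations of this type are used to model rough volatility, for which values of $H$ near $0.1$ are reported \cite{ALP,GJR}.

The estimation of the drift has been studied in parametric models. Ben Alaya, Friesen and Kremer \cite{BFK} treat the ergodic equation with a linear drift. Gloter and Yoshida \cite{GY} treat nonlinear coefficients with a noise of size $\varepsilon\to0$. They recover $Z$ from the values $X_{ih}$ with an error of order $h^{1/2}$, whatever the value of $H$. They then obtain an efficient estimator under the sufficient condition $h=o(\varepsilon^{1/\alpha^2})$, whose exponent never exceeds $4$.

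These results do not say how much information about the drift is destroyed by sampling, or whether a fast sampling condition is ever necessary. The reconstruction theorem of \cite{GY} indicates where to look. The likelihood contains $\int b(X)\,dZ$, so it depends both on $Z$ and on the position of $X$ at which each increment of $Z$ occurs. The first is known to order $h^{1/2}$, but the second only to order $h^H$. The cost of roughness should therefore appear when $b$ has to be resolved at small spatial scales.

We determine this cost. The drift is a periodic vector field on $\R^d$ with Sobolev smoothness $s>1+d/2$. We observe $N$ independent paths on $[0,T]$ with step $h$, and put $n=NT/h$. Either $T$ is fixed, or there is a single long path and a contraction condition holds. The minimax rate in $\mathbf L^2$ is
\begin{align}
&(nh)^{-\frac{s}{2s+d}}+n^{-\frac{s}{2s+d+1/H}}&&\text{for gradient drifts, and if } d=1,\label{eq:rate1}\\
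&(nh)^{-\frac{s}{2s+d}}+(nh^{-2H})^{-\frac{s}{2s+d+2+1/H}}&&\text{for general drifts, if } d\ge2.\label{eq:rate2}
\end{align}
The upper and lower bounds match up to constants, uniformly in $h\le h_0$ (Theorems \ref{th:upper} and \ref{th:lower}). The step need not tend to zero. It follows that the rate of a continuous record is attained if and only if $h=O((NT)^{-1/(H(2s+d))})$. This exponent is unbounded as $H\to0$. Moreover, irregular sampling does not remove the term $1/H$ (Theorem \ref{th:design}).

For scalar diffusions, the high frequency rates are in \cite{Ho} and the low frequency rates are due to Gobet, Hoffmann and Rei\ss\ \cite{GHR}. With a known diffusion coefficient, the approach of \cite[Section 3.3.7]{GHR} gives $n^{-s/(2s+3)}$, which is the second term of \eqref{eq:rate1} at $H=1/2$. Multidimensional diffusions are studied in \cite{NR} for a continuous record and in \cite{Ni} at low frequency. The low frequency arguments rest on the generator and its invariant density or spectrum, which are not available for \eqref{eq:model}. For ordinary equations driven by a fractional Brownian motion, see \cite{CM} for nonparametric estimators, and \cite{PTV} for minimum distance estimation under an identifiability assumption. We do not know of an earlier minimax result for a nonparametric drift in \eqref{eq:model}.

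The upper bound comes from a stability theorem. We show that the map from $b$ to certain moments of the observations acts at high frequencies as an explicit smoothing operator, and we invert it. The low frequencies are recovered from the reconstructed semimartingale of \cite{GY}. For the lower bound we average the score over translations of the path that leave the observations unchanged. Several ingredients are known. The martingale decomposition of a Volterra process is that of \cite{VZ}. Local Gaussian smoothing has been used to bound the regularity of densities, see \cite{AGRT}. Couplings by Girsanov shifts for processes with memory appear in \cite{Ha}, and integration by parts is used to study the score of a sampled diffusion in \cite{Go}.

Section \ref{s:model} gives the assumptions. Section \ref{s:inv} contains the stability theorem. The estimator and the minimax bounds are in Section \ref{s:stat}. Two technical lemmas are proved in the Appendix.

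\section{Model}\label{s:model}

Let $B$ be a standard $d$-dimensional Brownian motion, $X_0$ an independent random vector, and $(\F_t)$ the completed filtration that they generate. For a Lipschitz function $b$, equation \eqref{eq:model} is solved path by path and has a unique continuous solution. We fix $H\in(0,1/2)$ and put $\alpha=H+1/2$, so that $2\alpha/H=2+1/H$. The kernel is known and satisfies the following condition.

\begin{assumption}\label{A1}
$K$ is completely monotone on $(0,\infty)$, and $K(u)\asymp u^{\alpha-1}$ on $(0,1]$.
\end{assumption}

The fractional kernel and the kernels $u^{\alpha-1}e^{-cu}$ are examples. All kernels are extended by zero to $(-\infty,0]$, and $\star$ denotes convolution. By Lemma \ref{l:kernel} there is a function $L$ with $L\star K=1$. Hence $Z=L\star(X-X_0)$ is a functional of the path.

The torus $\T^d=(\R/2\pi\mathbb Z)^d$ carries its uniform probability $dx$. We write $\hat f_k$ for Fourier coefficients, $\|\cdot\|$ for the norm of $\mathbf L^2(\T^d)$, and $\|\cdot\|_p$ for that of $\mathbf L^p(\Omega)$, $p<\infty$. Let $\pi_k$ be the orthogonal projection on $k^\perp$ for $k\ne0$, and $\pi_0=0$. For $s>1+d/2$ and $R>0$, the parameter sets are
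\begin{gather*}
\Theta=\Big\{b:\T^d\to\R^d:\ \sum_k(1+|k|)^{2s}|\hat b_k|^2\le R^2\Big\},\\
\Theta_\nabla=\{b\in\Theta:\ \pi_k\hat b_k=0\text{ for all }k\}.
\end{gather*}
An element of $\Theta_\nabla$ is a gradient plus a constant, and $\Theta_\nabla=\Theta$ if $d=1$. Fix $\sigma\in(0,1/3)$ with $1+3\sigma<s-d/2$. Then $\Theta$ is bounded in $\mathcal C^{1+3\sigma}$. Let $\lambda$ be the largest Lipschitz constant of an element of $\Theta$.

We observe $N$ independent copies of $(X_{ih})_{0\le i\le T/h}$, where $T\ge2$ and $1/h$ are integers. The upper bounds use the next assumption.

\begin{assumption}\label{A2}
One of the following holds.
\begin{itemize}
\item[(i)] $T$ is fixed. The law of $X_0$ is known and has a bounded density modulo $2\pi$.
\item[(ii)] $N=1$, $X_0$ is deterministic, and $\lambda\int_0^\infty K<1$.
\end{itemize}
\end{assumption}

We put $\varpi=0$ in case (i) and $\varpi=1/T$ in case (ii). In both cases $K$ and $\mathcal R=\sum_{j\ge1}(\lambda K)^{\star j}$ have bounded norms in $\mathbf L^1(0,T)$. Constants $c,C>0$ and exponents $\eta\in(0,1)$ may change from line to line. They depend on $K,d,s,R$, on the order of the moments involved, and in case (i) on $T$ and the initial density. They never depend on $b$, $h$ or $N$, nor on $T$ outside case (i).

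The letters $\xi,\Xi$ denote elements of $\{1,2,4,\dots\}$. Let $S_\xi=\{k\in\mathbb Z^d:\xi\le|k|<2\xi\}$, let $\Pi_\xi$ be the Fourier projection on $S_\xi$, and put $\widetilde\Pi_\xi=\Pi_{\xi/2}+\Pi_\xi+\Pi_{2\xi}$. Write $\|\cdot\|_*$ for the norm of $\mathcal C^{1+\sigma}(\T^d)$. For fixed $c_0>0$, a smooth Fourier cut-off splits a function $m$ as $m_<+m_>$, where $m_<$ has spectrum in $\{|k|\le c_0\xi\}$ and
\begin{equation}\label{eq:split}
\|m_<\|_{\mathcal C^1}\le C\|m\|_*,\qquad \|m_>\|_\infty\le C\xi^{-1-\sigma}\|m\|_* .
\end{equation}
For $c_0=1/2$ and a vector field $g$, we have $\Pi_\xi(m_<g)=\Pi_\xi(m_<\widetilde\Pi_\xi g)$. Therefore
\begin{equation}\label{eq:mult}
\|\Pi_\xi\dv(mg)\|\le C\|m\|_*\big(\|\widetilde\Pi_\xi\dv g\|+\|\widetilde\Pi_\xi g\|+\xi^{-\sigma}\|g\|\big).
\end{equation}
Finally, for a function of time we put $[f]=\sum_{j\ge0}\sup_{[j,j+1]}|f|$. Note that $[f_1\star f]\le2\|f_1\|_{\mathbf L^1}[f]$.

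\section{Approximate inversion of the sampled model}\label{s:inv}

\subsection{Main result}

Let $\lfloor r\rfloor_h=h\lfloor r/h\rfloor$. As in \cite{GY}, define
\[
Z^{(h)}_t=\int_0^tL(t-r)(X_{\lfloor r\rfloor_h}-X_0)\,dr .
\]
We use the lags $\Delta=h\lceil\Delta_0/h\rceil$, where $\Delta_0$ is a small constant, and $\delta_\xi=h\lceil\xi^{-1/H}/h\rceil$. Thus
\begin{equation}\label{eq:lag}
h\le\delta_\xi\le1,\qquad 1\le\xi\delta_\xi^H\le1+\xi h^H .
\end{equation}
For $t\in\mathcal T=h\mathbb Z\cap(1,T]$ consider the observable variables
\begin{gather*}
M_{k,t}=e^{-ik\cdot X_t},\qquad J_{k,t}=e^{-ik\cdot X_t}\,\pi_k(X_t-X_{t-\delta_\xi})\quad(k\in S_\xi),\\
U_{k,t}=e^{-ik\cdot X_{t-\Delta}}\,\Delta^{-1}\big(Z^{(h)}_t-Z^{(h)}_{t-\Delta}\big).
\end{gather*}
Let $\mathbf m(b)=(M_k(b),J_k(b),U_k(b))_k$ be their expectations under the drift $b$, averaged over $t\in\mathcal T$. Given a constant $\xi_1$, we define two quadratic forms on such arrays:
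\begin{align*}
Q_\Xi(\mathbf m)&=\sum_{|k|<\xi_1}|U_k|^2+\sum_{\xi<\Xi}\xi^{2+1/H}\sum_{k\in S_\xi}\big(\delta_\xi^{2H}|M_k|^2+|J_k|^2\big),\\
Q^\nabla_\Xi(\mathbf m)&=\sum_{|k|<\xi_1}|U_k|^2+\sum_{\xi<\Xi}\xi^{1/H}\sum_{k\in S_\xi}|M_k|^2 .
\end{align*}

\begin{theorem}\label{th:stab}
Assume \ref{A1} and \ref{A2}. There are positive constants $\xi_1,\Delta_0,h_0,C$ such that, for all $h\le h_0$, all $\Xi$ and all $b,b'\in\Theta$,
\[
\|b-b'\|^2\le C\big\{Q_\Xi(\mathbf m(b)-\mathbf m(b'))+\Xi^{-2s}+\varpi^2\big\}.
\]
If $b,b'\in\Theta_\nabla$, the same inequality holds with $Q_\Xi^\nabla$.
\end{theorem}

\begin{remark}
The inequality is global: $b$ and $b'$ need not be close. It also contains no discretization bias, which is why $h$ may stay fixed.
\end{remark}

\subsection{Representation by translations of the path}

We say that $\tX$ has drift $\beta$ if $\tX_t=X_0+\int_0^tK(t-u)(dB_u+\beta_u\,du)$ with $\beta$ adapted. On a bounded interval, all processes with bounded drift have equivalent laws. Functionals defined by stochastic integrals can therefore be evaluated on any of them.

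\begin{lemma}\label{l:girs}
Let $X$ solve \eqref{eq:model}, and let $V$ be a square integrable functional of the path on $[0,r]$.

1) Let $\phi$ be a bounded adapted real process, $\chi=K\star\phi$ and $z\in\R^d$. Put
\begin{gather*}
\theta_u(z)=z\phi_u+b(X_u)-b(X_u+z\chi_u),\\
\Lambda_r(z)=\exp\Big(-\int_0^r\theta_u(z)\cdot dB_u-\frac12\int_0^r|\theta_u(z)|^2du\Big).
\end{gather*}
Then
\begin{equation}\label{eq:shift}
\E V(X)=\E[V(X+z\chi)\Lambda_r(z)].
\end{equation}

2) If $\tX$ has drift $\beta$, then
\begin{equation}\label{eq:hell}
|\E V(X)-\E V(\tX)|\le\Big(\E\int_0^r|\beta_u-b(\tX_u)|^2du\Big)^{1/2}\big(\|V(X)\|_2+\|V(\tX)\|_2\big).
\end{equation}

Both statements hold conditionally on the past at any time before which the perturbation vanishes.
\end{lemma}

\begin{proof}
The process $X+z\chi$ solves \eqref{eq:model} with $B+\int\theta(z)\,du$ in place of $B$, so \eqref{eq:shift} is Girsanov's theorem. Likewise $\tX$ solves \eqref{eq:model} with the noise $B+\int(\beta-b(\tX))\,du$. The entropy of this noise relative to Wiener measure is at most $\frac12\E\int|\beta-b(\tX)|^2du$ \cite[Proposition 1]{Le}. The entropy dominates the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ between the laws of the two solutions. The Cauchy--Schwarz inequality gives \eqref{eq:hell}.
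\end{proof}

\begin{lemma}\label{l:cut}
Let $y$ be continuous, and let $\rho$ be Lipschitz and zero on $[0,a]$. If $L\star y$ is absolutely continuous on $[a,\infty)$ with derivative $e$, then
\[
\rho y=K\star(\rho e+\gamma),\qquad\gamma_u=\int_0^u(\rho_r-\rho_u)L'(u-r)y_r\,dr .
\]
\end{lemma}

\begin{proof}
We have $L\star(\rho y)(u)=\rho_u(L\star y)(u)+\int_0^u(\rho_r-\rho_u)L(u-r)y_r\,dr$. Both terms are absolutely continuous, because $u|L'(u)|$ is locally integrable. On differentiating, the terms containing $\rho'$ cancel and $\rho e+\gamma$ remains. Now convolve with $K$.
\end{proof}

For the rest of Section \ref{s:inv}, $X$ and $X'$ are the solutions with drifts $b,b'\in\Theta$ and the same $(X_0,B)$. We put
\[
v=b-b',\qquad y=X'-X .
\]
Their laws on $[0,T]$ may be nearly singular, so we compare them on a window only. Fix $t\ge1$. Let $\rho$ be $0$ before $t-1$, $1$ after $t-1/2$, and affine in between. Define
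\[
\tX=X+\rho y .
\]
By Lemma \ref{l:cut}, $\tX$ has drift $\beta=(1-\rho)b(X)+\rho b'(X')+\gamma$. With the integrable kernel $L_1(u)=(u\wedge1)|L'(u)|$, we have
\begin{equation}\label{eq:glue}
|\gamma|\le2L_1\star|y|,\qquad|\beta_u-b(\tX_u)|\le\big(|v(X'_u)|+\lambda|y_u|+|\gamma_u|\big)\one_{u>t-1}.
\end{equation}
The process $y=K\star(b'(X')-b(X))$ is bounded by a constant, and so is $\beta$. For $u\ge t-1/2$ we have $\tX_u=X'_u$ and $\beta_u=b'(\tX_u)+\gamma_u$, and $\gamma_u$ is $\F_{t-1/2}$-measurable.

Next let $\chi$ be $0$ before $t-1/2$, $1$ after $t-1/4$, and affine in between. Then $\chi=K\star\phi$ with $\phi=L\star\chi'$ bounded. Let $\Lambda_r(z)$ be the weight of Lemma \ref{l:girs} associated with $\chi$, $b'$ and $X'$. The term $\gamma$ is frozen at time $t-1/2$ and cancels from $\theta$. So \eqref{eq:shift} holds for $\tX$ with this weight, conditionally on $\F_{t-1/2}$. Fix a smooth, compactly supported probability density $\nu$ on $\R^d$ which is positive on $[-\pi,\pi]^d$. For $r\in[t-1/4,t]$ define the $\F_r$-measurable periodic function
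\[
\Psi_r(x)=(2\pi)^d\sum_{j\in2\pi\mathbb Z^d}(\nu\Lambda_r)(x+j-X'_r).
\]
For periodic $f$ it satisfies $\int_{\R^d}f(X'_r+z)\Lambda_r(z)\nu(z)\,dz=\int_{\T^d}f\Psi_r\,dx$.

\begin{lemma}\label{l:dens}
For $r,r'\in[t-1/4,t]$ and $p<\infty$,
\[
\big\|\,\|\Psi_r\|_*\big\|_p\le C,\qquad\big\|\,\|\Psi_r-\Psi_{r'}\|_*\big\|_p\le C|r-r'|^\eta .
\]
The density of $X'_r$ modulo $2\pi$ is $p'_r=\E\Psi_r$, and $p'_r\ge c$.
\end{lemma}

\begin{proof}
On a fixed ball, the functions $\theta_u(\cdot)$ are bounded in $\mathcal C^{1+3\sigma}$ by a constant. They vanish for $u\le t-1/2$. We use the Burkholder--Davis--Gundy inequality and Kolmogorov's criterion for stochastic integrals with a parameter \cite[Section 3.1]{Ku}. They bound all moments of the $\mathcal C^{1+2\sigma}$ norms of $\Lambda_r$ and $\log\Lambda_r$ on this ball, and hence those of $\Psi_r$. Moreover $\|\Lambda_r(z)-\Lambda_{r'}(z)\|_p\le C|r-r'|^{1/2}$ and $\|X'_r-X'_{r'}\|_p\le C|r-r'|^H$. So the $\mathbf L^2(\T^d)$ norm of $\Psi_r-\Psi_{r'}$ is of order $|r-r'|^H$ in every $\mathbf L^p(\Omega)$. Interpolation with $\mathcal C^{1+2\sigma}$ gives the second bound. Integrating \eqref{eq:shift} against $\nu$ identifies $p'_r$. By Jensen's inequality, $p_r'\ge c\exp(-\E\sup_{[-\pi,\pi]^d}|\log\Lambda_r|)\ge c$.
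\end{proof}

Let $\mu$ be the average of $p'_t$ over $t\in\mathcal T$, and $\mu_b$ the same average for $X$. We will recover
\[
g=v\mu .
\]
By Lemma \ref{l:dens}, $\|\mu\|_*+\|1/\mu\|_*+\|\mu_b\|_*\le C$. In particular $\|g\|\asymp\|v\|$.

\begin{lemma}\label{l:resp}
There is a function $\varphi\ge0$ with $[\varphi]\le CT\varpi$ such that, for $u\le T$,
\begin{align*}
\|v(X'_u)\|_2+\|y_u\|_2+(L_1\star\|y\|_2)(u)&\le C\|v\|+\varphi(u),\\
\|y_u-y_{\lfloor u\rfloor_h}\|_2&\le Ch^\alpha\|v\|+\varphi(u).
\end{align*}
\end{lemma}

\begin{proof}
For $u\ge1$, Lemma \ref{l:dens} gives $\|v(X'_u)\|_2\le C\|v\|$. Let $u<1$. In case (ii) we bound $|v|$ by a constant. In case (i) put $W=K\star dB$, and let $\mathcal E_u(x)$ be the exponential martingale of $\int b'(x+W)\cdot dB$. Girsanov's theorem gives
\[
\E|v(X'_u)|^2=\E\big[|v(X_0+W_u)|^2\mathcal E_u(X_0)\big]\le C\|v\|^2\,\E\sup_x\mathcal E_u(x)\le C\|v\|^2,
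\]
where the supremum is bounded as in Lemma \ref{l:dens}.

Now $y=K\star e$ with $|e|\le|v(X')|+\lambda|y|$. Hence $\|e\|_2\le\|v(X')\|_2+\mathcal R\star\|v(X')\|_2\le C\|v\|+\varphi_1$, with $[\varphi_1]\le CT\varpi$. Convolving with $K$ and $L_1$ gives the first bound. The second uses also Lemma \ref{l:kernel}, 2).
\end{proof}

Put $D_t=\|v\|+\sup_{[t-1,t]}\varphi$ and $D=\|v\|+\varpi$. The average of $D_t$ over $\mathcal T$ is at most $CD$. By \eqref{eq:hell} and \eqref{eq:glue}, every functional of the path on $[0,t]$ satisfies
\begin{equation}\label{eq:local}
|\E V(X)-\E V(\tX)|\le CD_t\big(\|V(X)\|_2+\|V(\tX)\|_2\big).
\end{equation}

\subsection{Expansion of the moments}

Following \cite{VZ}, put $X_{u|r}=X_0+\int_0^rK(u-r')\,dZ_{r'}$. With $t$ and $\xi$ fixed, write
\[
\tau=t-r,\qquad \delta=\delta_\xi,\qquad Y_r=X_{t|r}-X_r,\qquad G_r=X_{t|r}-X_{t-\delta|r}.
\]
For any process with bounded drift, Lemma \ref{l:kernel} gives $\|Y_r\|_p\le C\tau^H$ when $\tau\le1$, and $\|G_r\|_p\le C\delta^H$. A tilde indicates that a functional is evaluated on $\tX$.

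Let $\Sigma_0(\tau)=\int_0^\tau K^2$, and let $P_\tau$ be the Fourier multiplier $e^{-|k|^2\Sigma_0(\tau)/2}$. Let $f$ be a trigonometric polynomial with spectrum in $S_\xi$. If $f$ is scalar, put
\begin{equation}\label{eq:ito1}
\Phi_r=P_\tau f(X_{t|r}),\qquad\zeta_r=K(\tau)\nabla P_\tau f(X_{t|r}).
\end{equation}
If $f$ is a vector field with $\dv f=0$, put
\begin{equation}\label{eq:ito2}
\begin{split}
\Phi_r&=P_\tau f(X_{t|r})\cdot G_r,\\
\zeta_r&=\big(K(\tau)-K(\tau-\delta)\big)P_\tau f(X_{t|r})+K(\tau)\sum_jG_r^j\,\nabla P_\tau f^j(X_{t|r}).
\end{split}
\end{equation}
In both cases It\^o's formula gives $d\Phi_r=\zeta_r\cdot dZ_r$. Indeed, the bracket of the two factors in \eqref{eq:ito2} is proportional to $\dv P_\tau f=0$. The terminal values are $\Phi_t=f(X_t)$ and $\Phi_t=f(X_t)\cdot(X_t-X_{t-\delta})$.

Since $H<1/2$, we can fix $\iota>0$ so that $\ell=\xi^{\iota-1/H}$ satisfies
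\begin{equation}\label{eq:ell}
\sqrt\ell\le\xi^{-1-\eta},\qquad\xi\ell^\alpha\le\xi^{-1-\eta}.
\end{equation}
The quantity $\exp(-c\xi^2\ell^{2H})$ decays faster than every power of $\xi$. We assume $h\le1/8$ and $\xi\ge\xi_0$, where $\xi_0$ is a large constant. In particular $\delta\le1/4$ and $\sqrt\ell\le1/4$.

\begin{lemma}\label{l:one}
Let $\tau\le\ell$, let $F$ be a scalar polynomial with spectrum in $S_\xi$, and let $G$ be $1$ or a coordinate of $G_r$. Then, up to errors bounded by $C\xi^{-1-\eta}\|F\|D_t$,
\begin{align}
\E\big[F(\tX_{t|r})\widetilde G\,v(\tX_r)\big]&\approx\E\Big[\widetilde G\int F(x+\widetilde Y_r)v(x)\Psi_r(x)\,dx\Big],\label{eq:a}\\
\E\big[F(\tX_{t|r})\widetilde G\,\gamma_r\big]&\approx0,\label{eq:b}\\
\E\big[F(X_{t|r})G\,b(X_r)\big]&\approx\E\big[F(\tX_{t|r})\widetilde G\,b(\tX_r)\big].\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
For $u\in[t-1/4,t]$, the translation by $z\chi$ adds to $\tX_{u|r}$ the vector
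\[
z\Big(1-\int_r^\infty K(u-r')\phi_{r'}\,dr'\Big)=z\big(1+O(\ell^\alpha)\big).
\]
Integrate \eqref{eq:shift} against $\nu$. The left side of \eqref{eq:a} becomes
\[
\E\int F\big(\tX_{t|r}+(1-\epsilon)z\big)\big(\widetilde G+O(\ell^\alpha)\big)v(\tX_r+z)\Lambda_r(z)\nu(z)\,dz,
\]
with a deterministic $\epsilon=O(\ell^\alpha)$. Uniformly in $x$, the function $z\mapsto F(x+(1-\epsilon)z)-F(x+z)$ has norm at most $C\xi|\epsilon|\,\|F\|$ in $\mathbf L^2(\operatorname{supp}\nu)$. The Cauchy--Schwarz inequality in $z$, the moments of $\sup\nu\Lambda_r$ and \eqref{eq:ell} give \eqref{eq:a}.

The variable $\gamma_r$ is not affected by the translation, and $\|\gamma_r\|_2\le CD_t$. The same computation therefore proves \eqref{eq:b}, since $|\int F(x+\widetilde Y_r)\Psi_r\,dx|\le C\xi^{-1-\sigma}\|F\|\,\|\Psi_r\|_*$ by \eqref{eq:split}. Applied to $|F|^2\widetilde G^2$, it also gives $\|F(\tX_{t|r})\widetilde G\|_2\le C\|F\|$. The same bound holds for $X$, which is the case $b'=b$.

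To prove \eqref{eq:c}, split $b$ as in \eqref{eq:split}. The contribution of $b_>$ is controlled by \eqref{eq:local} and the last bound. Let $V$ be a coordinate of $F(X_{t|r})G\,b_<(X_r)$. Under the law for which $Z$ is a Brownian motion, write
\[
V=V_0+\int_{r-\ell}^r\zeta^V_u\cdot dZ_u,
\]
where $V_0$ is the conditional expectation at time $r-\ell$. This identity holds for $X$ and for $\tX$, and all its terms have finite moments. The variable $V$ is a combination of the terms $G\exp(ik\cdot X_{t|r}+ik'\cdot X_r)$, with $k\in S_\xi$ and $|k'|\le c_0\xi$. For $c_0$ small enough, the conditional variance of the phase is
\[
\int_0^\ell|kK(u+\tau)+k'K(u)|^2du\ge\frac\ell2\,\xi^2\big(K(2\ell)-c_0K(\ell/2)\big)^2\ge c\xi^2\ell^{2H}.
\]
Hence $|V_0|\le C\xi^Ce^{-c\xi^2\ell^{2H}}(1+|G_{r-\ell}|)\|F\|$.

For either process, let $I^2=\E\int_{r-\ell}^r|\zeta^V_u|^2du$. The It\^o isometry and the boundedness of the drift give $I\le\|V-V_0\|_2+C\sqrt\ell\,I$. Thus $I\le C\|F\|$ if $\xi_0$ is large. The functional $V_1=V_0+\int_{r-\ell}^r\zeta_u^V\cdot b(X_u)\,du$ therefore has $\mathbf L^2$ norm at most $C\sqrt\ell\,\|F\|$ on both processes. We have $\E V(X)=\E V_1(X)$, and by \eqref{eq:glue},
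\[
|\E V(\tX)-\E V_1(\tX)|=\Big|\E\int_{r-\ell}^r\widetilde\zeta_u^V\cdot(\beta_u-b(\tX_u))\,du\Big|\le C\sqrt\ell\,\|F\|D_t .
\]
We conclude by applying \eqref{eq:local} to $V_1$ and using \eqref{eq:ell}.
\end{proof}

Write $(\overline M_k,\overline J_k,\overline U_k)_k=\mathbf m(b)-\mathbf m(b')$. Put $\Sigma(\tau)=\Sigma_0(\tau)+\int_0^\infty(K(u)-K(u+\tau))^2du$ and, for $k\in S_\xi$,
\[
\kappa_k=\int_0^1K(\tau)e^{-|k|^2\Sigma(\tau)/2}d\tau,\qquad
\kappa'_k=\int_0^1\big(K(\tau)-K(\tau-\delta_\xi)\big)e^{-|k|^2\Sigma(\tau)/2}d\tau .
\]

\begin{proposition}\label{p:high}
For $\xi\ge\xi_0$ and $k\in S_\xi$ we have $\kappa_k\asymp\kappa'_k\asymp\xi^{-\alpha/H}$. Moreover,
\begin{align}
\xi^{\alpha/H}\Big(\sum_{k\in S_\xi}|\overline M_k+i\kappa_k\,k\cdot\hat g_k|^2\Big)^{1/2}
&\le C\xi^{-\eta}\big(\|\widetilde\Pi_\xi\dv g\|+D\big),\label{eq:A}\\
\xi^{\alpha/H}\Big(\sum_{k\in S_\xi}|\overline J_k-\kappa'_k\,\pi_k\hat g_k|^2\Big)^{1/2}
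&\le C\delta_\xi^H\big(\|\widetilde\Pi_\xi\dv g\|+\|\widetilde\Pi_\xi g\|\big)+C\xi^{-\eta}D.\label{eq:B}
\end{align}
\end{proposition}

Relation \eqref{eq:A} replaces the Fokker--Planck equation. It says that $|\nabla|^{\alpha/H}(\mu_b-\mu)$ is comparable to $-\dv(v\mu)$ at high frequencies.

\begin{proof}
The function $\Sigma$ is increasing and $\Sigma(\tau)\asymp\Sigma_0(\tau)\asymp\tau^{2H}$ on $(0,1]$. This gives the order of $\kappa_k$. With $\tau_0=\xi^{-1/H}\le\delta$, we have
\[
\kappa_k\ge\kappa'_k\ge\int_0^{\tau_0}K(\tau)\big(e^{-|k|^2\Sigma(\tau)/2}-e^{-|k|^2\Sigma(\tau+\delta)/2}\big)d\tau\ge c\tau_0^\alpha,
\]
because $\Sigma(\tau+\delta)-\Sigma(\tau)\ge\tau_0K(2\tau_0)^2\ge c\xi^{-2}$ for $\tau\le\tau_0$.

Take $\|f\|=1$ in \eqref{eq:ito1} or \eqref{eq:ito2}. We have $\Phi_t(X')=\widetilde\Phi_t$, and $\beta=b(\tX)-v(\tX)+\gamma$ on $[t-\ell,t]$. Therefore
\begin{multline*}
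\E\Phi_t(X)-\E\Phi_t(X')=\E\Phi_{t-\ell}-\E\widetilde\Phi_{t-\ell}
+\int_{t-\ell}^t\E\big[\widetilde\zeta_r\cdot(v(\tX_r)-\gamma_r)\big]dr\\
+\int_{t-\ell}^t\Big(\E[\zeta_r\cdot b(X_r)]-\E[\widetilde\zeta_r\cdot b(\tX_r)]\Big)dr .
\end{multline*}
By \eqref{eq:local}, the first difference is at most $C\xi^Ce^{-c\xi^2\ell^{2H}}D_t$. Each coordinate of $\zeta_r$ is a sum of at most $d+1$ terms $F(X_{t|r})G$, with $\int_0^\ell\|F\|\,d\tau\le C\xi^{1-\alpha/H}$. Apply Lemma \ref{l:one} and integrate by parts in $x$. Up to an error $C\xi^{-\alpha/H-\eta}D_t$, we obtain in the scalar case
\begin{equation}\label{eq:main1}
-\int_0^\ell K(\tau)\,\E\int P_\tau f(x+\widetilde Y_r)\dv(v\Psi_r)\,dx\,d\tau,
\end{equation}
and in the vector case
\begin{multline}\label{eq:main2}
\int_0^\ell\big(K(\tau)-K(\tau-\delta)\big)\E\int P_\tau f(x+\widetilde Y_r)\cdot v\Psi_r\,dx\,d\tau\\
-\int_0^\ell K(\tau)\,\E\int\big(P_\tau f(x+\widetilde Y_r)\cdot\widetilde G_r\big)\dv(v\Psi_r)\,dx\,d\tau .
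\end{multline}
Let $E_\xi$ be the last factor in \eqref{eq:mult}. Since $v\Psi_r=(\Psi_r/\mu)g$, that inequality bounds the second line of \eqref{eq:main2} by $C\xi^{-\alpha/H}\delta^HE_\xi$.

In the two remaining integrals we separate $\widetilde Y_r$ from $\Psi_r$. Put $r_0=t-\sqrt\ell$ and
\[
Y^\circ_r=\int_{r_0}^r\big(K(t-u)-K(r-u)\big)\,dB_u .
\]
This Gaussian vector is independent of $\Psi_{r_0}$. By Lemma \ref{l:kernel},
\[
\|\widetilde Y_r-Y^\circ_r\|_2\le C\ell^\alpha+C\ell\Big(\int_{\sqrt\ell/2}^\infty|K'|^2\Big)^{1/2}\le C\sqrt\ell,
\]
and each coordinate of $Y_r^\circ$ has variance $\Sigma(\tau)-\Sigma_0(\tau)+O(\ell)$. We replace in turn $\widetilde Y_r$ by $Y_r^\circ$, $\Psi_r$ by $\Psi_{r_0}$, $\E\Psi_{r_0}$ by $p'_t$, and this variance by $\Sigma(\tau)-\Sigma_0(\tau)$. We then extend the integral in $\tau$ to $[0,1]$. By Lemma \ref{l:dens}, \eqref{eq:mult} and \eqref{eq:ell}, each step costs at most $C\xi^{-\alpha/H-\eta}E_\xi$ in \eqref{eq:main1}, and at most $C\xi^{-\alpha/H-\eta}\|v\|$ in the first line of \eqref{eq:main2}.

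Finally, average over $t\in\mathcal T$, which turns $vp'_t$ into $g$. For $f=\sum_{k\in S_\xi}f_ke^{-ik\cdot x}$, the main terms are $-i\sum f_k\kappa_k\,k\cdot\hat g_k$ and $\sum\kappa_k'f_k\cdot\pi_k\hat g_k$. The left sides are $\sum f_k\overline M_k$ and $\sum f_k\cdot\overline J_k$. Taking the supremum over $f$ gives \eqref{eq:A} and \eqref{eq:B}.
\end{proof}

\begin{lemma}\label{l:low}
For $\Delta\le1/4$ and $k\in\mathbb Z^d$, with $C$ independent of $\Delta$,
\[
\Big|\overline U_k-\hat g_k-\sum_{k'}\hat b_{k-k'}\overline M_{k'}\Big|
\le C(1+|k|)\big\{(\Delta^\eta+h^H\Delta^{-\alpha})\|v\|+\Delta^{-\alpha}\varpi\big\}.
\]
\end{lemma}

\begin{proof}
The increments of $Z^{(h)}$ and $Z$ over $[t-\Delta,t]$ differ by
\[
\mathrm{err}_t(X)=\int_0^t\big(L(t-r)-L(t-\Delta-r)\big)(X_{\lfloor r\rfloor_h}-X_r)\,dr .
\]
Lemma \ref{l:kernel} gives $\|\mathrm{err}_t(X)\|_p\le C\Delta^{1-\alpha}h^H$. Replacing $Z^{(h)}$ by $Z$ changes $\overline U_k$ by at most the average of
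\[
\Delta^{-1}\big(|k|\,\|y_{t-\Delta}\|_2\|\mathrm{err}_t(X)\|_2+\|\mathrm{err}_t(y)\|_2\big).
\]
By Lemma \ref{l:resp} this is within the stated bound. What remains is the average, over $t\in\mathcal T$ and $r\in[t-\Delta,t]$, of
\[
\E\big[e^{-ik\cdot X'_{t-\Delta}}v(X'_r)\big]+\E\big[e^{-ik\cdot X_{t-\Delta}}b(X_r)-e^{-ik\cdot X'_{t-\Delta}}b(X'_r)\big].
\]
We replace all the times by $t$, at a cost $C(1+|k|)\Delta^\eta D_t$. In the first term this follows from $\|X'_r-X'_{t-\Delta}\|_2\le C\Delta^H$ and $\|p'_r-p'_t\|_*\le C\Delta^\eta$. In the second it follows from \eqref{eq:local}, applied to $e^{-ik\cdot X_{t-\Delta}}b(X_r)-e^{-ik\cdot X_t}b(X_t)$. The averages are then the $k$-th Fourier coefficients of $g$ and of $b(\mu_b-\mu)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:stab}}

Since $\|v\|\le2R$, we may assume that $\Xi$ exceeds any given constant. Put $d_\xi=\|\Pi_\xi\dv g\|$. Let $m_\xi$ and $j_\xi$ be the Euclidean norms of $(\xi^{\alpha/H}\overline M_k)_{k\in S_\xi}$ and $(\xi^{\alpha/H}\overline J_k)_{k\in S_\xi}$. By \eqref{eq:A},
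\[
d_\xi\le Cm_\xi+C\xi^{-\eta}(d_{\xi/2}+d_\xi+d_{2\xi}+D).
\]
Iterate this $\lceil1+1/\eta\rceil$ times, and finish with $d_\xi\le2\xi\|g\|$. For a fixed dyadic number $A$ and all $\xi\ge A\xi_0$, we get
\begin{equation}\label{eq:div}
d_\xi\le C\sum_{\xi/A\le\xi'\le A\xi}m_{\xi'}+C\xi^{-\eta}D .
\end{equation}
The component of $\Pi_\xi g$ parallel to the frequency has norm at most $d_\xi/\xi\le\delta_\xi^Hd_\xi$. So \eqref{eq:B} gives
\[
\|\Pi_\xi g\|\le C\big\{j_\xi+\delta_\xi^H(d_{\xi/2}+d_\xi+d_{2\xi})+\delta_\xi^H\|\widetilde\Pi_\xi g\|+\xi^{-\eta}D\big\}.
\]
Take a dyadic $\xi_1\ge2A\xi_0$ and put $\Xi'=\Xi/(2A)$. Insert \eqref{eq:div}, where $\delta_{\xi'}\asymp\delta_\xi$, and sum the squares. With $Q=Q_\Xi(\mathbf m(b)-\mathbf m(b'))$,
\begin{equation}\label{eq:mid}
\sum_{\xi_1\le|k|<\Xi'}|\hat g_k|^2\le CQ+C(h^{2H}+\xi_1^{-2\eta})D^2 .
\end{equation}
Splitting $\mu$ as in \eqref{eq:split} gives
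\[
\sum_{|k|\ge\Xi'}|\hat g_k|^2\le C\Xi^{-2s}+C\Xi^{-2}\|v\|^2 .
\]
For $|k|<\xi_1\le\Xi/2$, we split the sum in Lemma \ref{l:low} at $|k'|=\Xi$. Since $\overline M_0=0$ and $\|\mu_b-\mu\|\le C$, that sum is at most $C(Q^{1/2}+\Xi^{-s})$. Adding the three ranges of frequencies,
\begin{multline*}
c\|v\|^2\le\|g\|^2\le C'(Q+\Xi^{-2s}+\varpi^2)\\
+C\big\{h^{2H}+\xi_1^{-2\eta}+\Xi^{-2}+\xi_1^{d+2}(\Delta^{2\eta}+h^{2H}\Delta^{-2\alpha})\big\}\|v\|^2 .
\end{multline*}
Only $C'$ depends on $\xi_1$ and $\Delta_0$. Choose $\xi_1$ large, then $\Delta_0$ small, then $h_0\le\Delta_0$ small. The last term is absorbed by the left side.

Suppose now that $b,b'\in\Theta_\nabla$, and let $g^\nabla$ have coefficients $\hat g_k-\pi_k\hat g_k$. Then $c\|v\|^2\le\int g\cdot v\,dx=\int g^\nabla\cdot v\,dx$, so $\|v\|\le C\|g^\nabla\|$. Since $\|\Pi_\xi g^\nabla\|\le d_\xi/\xi$, inequality \eqref{eq:div} alone gives \eqref{eq:mid} for $g^\nabla$, with $Q^\nabla_\Xi$ in place of $Q_\Xi$. The rest of the argument is unchanged. \qed

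\section{Statistical application}\label{s:stat}

Let $\widehat{\mathbf m}=(\widehat M_k,\widehat J_k,\widehat U_k)_k$ be the averages of $M_{k,t},J_{k,t},U_{k,t}$ over $t\in\mathcal T$ and over the $N$ paths. We treat two problems together:
\begin{align*}
(\mathcal B,\mathcal Q,q)&=(\Theta_\nabla,\,Q_\Xi^\nabla,\,1/H),&&d\ge1,\\
(\mathcal B,\mathcal Q,q)&=(\Theta,\,Q_\Xi,\,2+1/H),&&d\ge2.
\end{align*}
Let $\Xi$ be the smallest dyadic number such that
\begin{equation}\label{eq:Xi}
\Xi^{2s+d}(1+\Xi h^H)^q\ge NT .
\end{equation}
The contrast function and the estimator are
\[
\mathbb C(b')=\mathcal Q\big(\widehat{\mathbf m}-\mathbf m(b')\big),\qquad\widehat b\in\operatorname*{arg\,min}_{b'\in\mathcal B}\mathbb C(b').
\]
A measurable minimizer exists, since $\mathcal B$ is compact and $\mathbb C$ is continuous for the uniform norm.

\subsection{Statistical results}

Define
\[
r_q=(NT)^{-\frac s{2s+d}}+\big(NTh^{-Hq}\big)^{-\frac s{2s+d+q}}.
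\]
Then $r_q\asymp\Xi^{-s}$. For the two values of $q$, this is \eqref{eq:rate1} and \eqref{eq:rate2}.

\begin{theorem}\label{th:upper}
Assume \ref{A1} and \ref{A2}. For all $h\le h_0$,
\[
\sup_{b\in\mathcal B}\E_b\|\widehat b-b\|^2\le Cr_q^2 .
\]
\end{theorem}

\begin{theorem}\label{th:lower}
Assume \ref{A1}. For every initial law, and all $N$, $T$ and $h\le1$, every estimator $\widetilde b$ satisfies
\[
\sup_{b\in\mathcal B}\E_b\|\widetilde b-b\|^2\ge cr_q^2 .
\]
For continuous observation, the same bound holds with $(NT)^{-s/(2s+d)}$ in place of $r_q$.
\end{theorem}

Comparing the two terms of $r_q$ gives the following consequence.

\begin{corollary}\label{c:fast}
Assume \ref{A1} and \ref{A2}, and let $NT\to\infty$. On $\Theta$ and on $\Theta_\nabla$, the minimax rate for continuous observation is $(NT)^{-s/(2s+d)}$. It is attained from observations with step $h$ if and only if
\[
h=O\big((NT)^{-\frac1{H(2s+d)}}\big).
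\]
\end{corollary}

For the last result, each path may have its own deterministic set of observation times, which contains $0$, and its own horizon.

\begin{theorem}\label{th:design}
Assume \ref{A1}. Consider any such design with at most $n$ observations in total, and with horizons that add up to at most $n$. Then every estimator satisfies
\[
\sup_{b\in\Theta_\nabla}\E_b\|\widetilde b-b\|^2\ge c\,n^{-\frac{2s}{2s+d+1/H}} .
\]
Under \ref{A2}, this rate is attained on the whole of $\Theta$ by a regular grid with step $h\asymp n^{-1/(1+H(2s+d))}$.
\end{theorem}

\begin{remark}
The condition of Corollary \ref{c:fast} says that the displacement $h^H$ between two observations is at most of the order of the optimal bandwidth. Finer details of $b$ remain visible, but through an inverse problem. Its degree of ill-posedness is $1/(2H)$ for the gradient part of $b$ and $1+1/(2H)$ for the divergence-free part. For $d=1$, $s=2$ and $H=0.1$, the best rate with $n$ observations is $n^{-2/15}$, against $n^{-2/7}$ for a diffusion observed at a fixed step.
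\end{remark}

\begin{remark}
The quantity $(NT)^{-1/2}$ plays the role of the noise level of \cite{GY}, but the two experiments are different. Unlike \cite{GY}, we do not allow a diffusion coefficient that depends on the state. The upper bound is not proved for $h>h_0$, nor for a long path without the contraction condition. The estimator uses $s$ and $R$, and $\mathbf m(b')$ has no closed form. We make no claim about its numerical cost.
\end{remark}

\subsection{Proofs of the statistical results}

\subsubsection{Variance of the empirical moments}

\begin{lemma}\label{l:var}
Assume \ref{A1} and \ref{A2}. For $k\in S_\xi$ and $|k'|<\xi_1$, the variances of $\widehat M_k$, $\widehat J_k$ and $\widehat U_{k'}$ are at most $C\delta_\xi/(NT)$, $C\delta_\xi^{2\alpha}/(NT)$ and $C/(NT)$ respectively.
\end{lemma}

\begin{proof}
It is enough to consider one path. Let $\Phi^t$ be $M_{k,t}$, or $\delta_\xi^{-H}w\cdot J_{k,t}$ with a unit vector $w\perp k$. Put $\Upsilon_j=h\sum_{t\in\mathcal T\cap(j,j+1]}\Phi^t$. Use \eqref{eq:ito1} or \eqref{eq:ito2} on $[t-1,t]$. The initial term has $\mathbf L^4$ norm at most $Ce^{-c\xi^2}$. By \eqref{eq:lag}, the integrand satisfies
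\[
\|\zeta_r\|_4\le C\big(\psi(t-r)+\psi(t-\delta_\xi-r)\big),\qquad\psi(\tau)=\xi K(\tau)e^{-\xi^2\Sigma_0(\tau)/2}\one_{0<\tau\le1}.
\]
Here $\int\psi^2\le1$ and $\int\psi\le C\xi^{-1/(2H)}\le C\delta_\xi^{1/2}$. Let $r^+$ be the first grid point after $r$. Since $\psi$ is nonincreasing on $(0,\infty)$,
\[
h\sum_{t\in h\mathbb Z}\psi(t-r)\le h\psi(r^+-r)+\int\psi .
\]
The square of the right side has integral at most $C\delta_\xi$ over $r\in[j-1,j+1]$. The Burkholder--Davis--Gundy and Minkowski inequalities give $\|\Upsilon_j\|_4\le C\delta_\xi^{1/2}$. The bound on $\mathrm{err}_t$ gives $\|U_{k',t}\|_4\le C$. This settles case (i).

In case (ii) we use the projections $\mathcal P_i=\E[\,\cdot\mid\F_{i+1}]-\E[\,\cdot\mid\F_i]$ and a resampling argument, as in \cite{Wu}. Let $X^*$ be the solution obtained by replacing the increments of $B$ on $[i,i+1]$ by an independent copy. Put $\varphi^*(u)=\|X^*_u-X_u\|_4$. Then
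\[
\varphi^*(u)\le C\Big(\int_i^{i+1}K(u-r)^2dr\Big)^{1/2}+\lambda K\star\varphi^*(u),
\]
so $[\varphi^*]\le C$. We have $\mathcal P_i\Upsilon_j=\E[\Upsilon_j(X)-\Upsilon_j(X^*)\mid\F_{i+1}]$, and $\Upsilon_j$ depends only on the path on $[j-1,j+1]$. For $j\ge i+3$, join $X$ to $X^*$ on $[j-2,j-3/2]$ by Lemma \ref{l:cut}. Then \eqref{eq:glue} holds with $v=0$ and $y=X^*-X$. Apply \eqref{eq:hell} conditionally on $\F_{i+1}$ and on the copy, and use H\"older's inequality. We get
\[
\|\mathcal P_i\Upsilon_j\|_2\le C\|\Upsilon_j\|_4\sup_{[j-2,j+1]}(\varphi^*+L_1\star\varphi^*).
\]
Since $\mathcal P_i\Upsilon_j=0$ for $j<i$, it follows that $\sum_j\|\mathcal P_i\Upsilon_j\|_2\le C\delta_\xi^{1/2}$. By orthogonality of the projections, $\sum_j\Upsilon_j$ has variance at most $CT\delta_\xi$.

For the last statistic, $\|U_{k',t}(X)-U_{k',t}(X^*)\|_2$ is at most
\[
C\varphi^*(t-\Delta)+C\int_0^t|L(t-r)-L(t-\Delta-r)|\,\varphi^*(\lfloor r\rfloor_h)\,dr .
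\]
Hence $h\sum_t\|\mathcal P_iU_{k',t}\|_2\le C$, and we conclude in the same way.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:upper}}

Let $b$ be the true drift. Since $\mathcal Q^{1/2}$ is a seminorm and $\mathbb C(\widehat b)\le\mathbb C(b)$, we have $\mathcal Q(\mathbf m(b)-\mathbf m(\widehat b))\le4\,\mathbb C(b)$. Lemma \ref{l:var}, \eqref{eq:lag} and the minimality of $\Xi$ in \eqref{eq:Xi} give
\[
\E_b\mathbb C(b)\le\frac C{NT}\Big(1+\sum_{\xi<\Xi}\xi^d(\xi\delta_\xi^H)^q\Big)\le\frac{C\,\Xi^d(1+\Xi h^H)^q}{NT}\le C\Xi^{-2s}.
\]
Also $\varpi\le r_q$. The result follows from Theorem \ref{th:stab}. \qed

\subsubsection{Fisher information of the sampled process}

\begin{proposition}\label{p:fisher}
Assume \ref{A1} and let $T\ge1$. Let $\mathcal O\subset[0,T]$ be a set of $n_0$ points containing $0$, and put $\mathcal G=\sigma(X_t,\,t\in\mathcal O)$. Let $k\in S_\xi$, let $w$ be a unit vector, and let $b\in\Theta$ satisfy $\|b\|_\infty\le\xi^{-1-\sigma}$. Define
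\[
\mathcal I=\Big\|\E\Big[\int_0^Te^{ik\cdot X_r}\,w\cdot dB_r\Bigm|\mathcal G\Big]\Big\|_2^2\le T .
\]

a) We have $\mathcal I\le C(n_0+T)\xi^{-1/H}$.

b) If $\mathcal O$ is the regular grid with step $h\le1$ and $w\perp k$, then $\mathcal I\le CT(\xi h^H)^{-2-1/H}$.
\end{proposition}

\begin{proof}
Put $h=1$ in case a). In both cases let $\Gamma=\xi h^H$, which we may assume large. Fix $0<\iota\le\min\{2\sigma,(1-\alpha)/H,1/2\}$. Let $\tau_l=2^l\xi^{-1/H}$, and choose $l_*$ so that $\tau_*=\tau_{l_*}$ lies in $[\Gamma^\iota\tau_0,2\Gamma^\iota\tau_0)$. Then
\begin{equation}\label{eq:taus}
\frac{\tau_*}h\le2\Gamma^{-\alpha/H}\le\frac1{20},\qquad\tau_*\le C\sqrt{\tau_0},\qquad\tau_*^{\alpha+1/2}\le C\tau_0^\alpha .
\end{equation}
We run the process up to time $T+2$. For an interval $I$ put $\mathcal Y_I=\int_Ie^{ik\cdot X_r}w\cdot dB_r$. We may replace $[0,T]$ by $[0,T')$ in the definition of $\mathcal I$, where $T'\in[T+1/2,T+1]$ is a multiple of $\tau_*$.

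\emph{Step 1: a partition of time.} The intervals of level $l$ are the sets $[j\tau_l,(j+1)\tau_l)$. Call $I$ \emph{free} if its open concentric triple $3I$ contains no point of $\mathcal O$. Start from level $l_*$ and bisect every interval that is not free, stopping at level $0$. This gives a partition of $[0,T')$. It has at most $CT/\tau_*$ intervals of level $l_*$, and at most six intervals of each lower level for each point of $\mathcal O$. All of them are free, except some of level $0$.

\emph{Step 2: averaging on a free interval.} Let $I$ be free, with length $\tau$ and $3I=(a,a+3\tau)$. Let $\chi_I=K\star e_I$ be the trapezoid of Lemma \ref{l:kernel}, and put $k^\circ=k/|k|$. For $z\in[-1,1]$ let $X^z=X+z\tau^Hk^\circ\chi_I$, and let $\Lambda_t(z)$ be the corresponding weight in \eqref{eq:shift}. Fix a smooth probability density $\nu$ supported in $(-1,1)$, and define
\[
\mathcal M_IV=\int V(X^z)\Lambda_{T+2}(z)\nu(z)\,dz .
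\]
The translation does not change the path outside $3I$. By \eqref{eq:shift}, $\mathcal M_IV$ and $V$ have the same conditional expectation given $\mathcal G$, and also given $\F_a$.

The translation changes $dB=dZ-b(X)\,du$ into $dB+\theta\,du$, where
\[
\theta_u=z\tau^Hk^\circ e_I(u)+\vartheta_u,\qquad|\vartheta_u|\le2\|b\|_\infty\one_{3I}(u).
\]
For $t\ge a+3\tau$ we can thus write $\Lambda_t(z)=\exp(-z\mathcal N_t-z^2\E[\mathcal N_t^2]/2)\,\Lambda^1(z)$. Here $\mathcal N_t=\tau^H\int_0^te_I\,k^\circ\cdot dB$ is Gaussian with bounded variance, and $\|\Lambda^1(z)-1\|_p\le C\|b\|_\infty\sqrt\tau$. Replace $\Lambda^1$ by $1$ and integrate by parts $m$ times in $z$. For $j=0,1,2$ this gives
\begin{equation}\label{eq:osc}
\Big\|\int z^je^{i|k|\tau^Hz}\Lambda_t(z)\nu(z)\,dz\Big\|_p\le C\epsilon_\tau,\qquad\epsilon_\tau=(\xi\tau^H)^{-m}+\|b\|_\infty\sqrt\tau .
\end{equation}
We fix $m$ with $m\iota H\ge\alpha/H$. Then $mH\ge2$ and $\epsilon_{\tau_*}\le C\Gamma^{-\alpha/H}$.

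Since $\chi_I=1$ on $I$,
\[
\mathcal Y_I(X^z)=e^{i|k|\tau^Hz}\big(\mathcal Y_I+z\mathcal Y_I'+O(\|b\|_\infty\tau)\big),
\]
where $\mathcal Y'_I=\tau^H(w\cdot k^\circ)\int_Ie^{ik\cdot X_u}e_I(u)\,du$ is bounded by $C\sqrt\tau$. Hence $\|\mathcal M_I\mathcal Y_I\|_2\le C\sqrt\tau\epsilon_\tau$. Moreover $\E[\mathcal M_I\mathcal Y_I\mid\F_a]=0$, and for $t\ge a+3\tau$ the It\^o integrand of $\mathcal M_I\mathcal Y_I$ is
\[
-\tau^He_I(t)\,k^\circ\int z\,\mathcal Y_I(X^z)\Lambda_t(z)\nu(z)\,dz .
\]
By \eqref{eq:osc} its norm is at most $C\sqrt\tau\epsilon_\tau\,\tau^H|e_I(t)|$. So $\mathcal M_I\mathcal Y_I$ is localized at $(a,\tau)$ with size $C\sqrt\tau\epsilon_\tau$, in the sense of Lemma \ref{l:orth}.

Apply that lemma level by level. The top level contributes at most $C\sqrt T\,\Gamma^{-\alpha/H}$ to $\mathcal I^{1/2}$. For the intervals that are not free we use the It\^o isometry. By \eqref{eq:taus}, the lower levels together contribute at most
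\[
C\sqrt{n_0\tau_0}+C\sum_{l<l_*}\sqrt{n_0\tau_l}\,\big(2^{-lmH}+\sqrt{\tau_l}\big)\le C\sqrt{n_0\tau_0}.
\]
This proves a). For b) we must improve the bound on the lower levels.

\emph{Step 3: spreading the perturbation over a sampling interval.} Let $\phi$ be bounded and adapted, and $\chi=K\star\phi$. Let $V$ be a bounded functional with a bounded continuous derivative for the uniform norm. Differentiating \eqref{eq:shift} at $z=0$ in the direction $w$ gives
\begin{equation}\label{eq:ibp}
\E[\partial_{w\chi}V]=\E[V\mathcal S(\phi)],\qquad\mathcal S(\phi)=\int_0^{T+2}\big(\phi_uw-\chi_u\,\partial_wb(X_u)\big)\cdot dB_u .
\end{equation}
By linearity $\phi$ may be complex.

Write $t_j=jh$. The intervals of the partition with level below $l_*$ fill disjoint sets $W_j\subset(t_j-2\tau_*,t_j+2\tau_*)$. Put $\phi_j=e^{ik\cdot X}\one_{W_j}$. Let $\rho_j$ be $0$ before $t_j+h/4$, $1$ after $t_j+h/2$, and affine in between. By Lemma \ref{l:cut},
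\[
y_j:=(1-\rho_j)\,K\star\phi_j=K\star(\phi_j-\gamma_j),
\]
where $\gamma_j$ is adapted and vanishes before $t_j+h/4$. For $u\le t_j+h$, Lemma \ref{l:kernel} gives
\[
|\gamma_j(u)|\le\frac Ch\int_0^u(u-r)^{-\alpha}(K\star|\phi_j|)(r)\,dr\le\frac{C\tau_*}h .
\]
For $u>t_j+h$ we have $|\gamma_j(u)|\le C\tau_*h^\alpha|L'(u-t_j-h/2)|$. Summing over $j$ gives $\sum_j|\gamma_j|\le C\tau_*/h$. The functions $y_j$ have disjoint supports, and $\|y_j\|_{\mathbf L^2}\le Ch^H\tau_*$ by Young's inequality. With $\phi=\sum_j(\phi_j-\gamma_j)$, we deduce
\[
\Big\|\sum_j\mathcal Y_{W_j}-\mathcal S(\phi)\Big\|_2\le C\sqrt T\,\frac{\tau_*}h\le C\sqrt T\,\Gamma^{-\alpha/H}.
\]

At the observation time $t_j$, the function $K\star\phi$ equals $A_j=\int_{W_j}K(t_j-r)e^{ik\cdot X_r}dr$, and $A_0=0$. For $j\ge1$ let $\chi_j=K\star e_j$ be the trapezoid of the interval $[t_j-h/6,t_j+h/6]$, and put $\mathcal S_j=\mathcal S(e_j)$. Then $\|\mathcal S_j\|_p\le Ch^{-H}$. Because $w\perp k$, translations of the path in the direction $w$ do not change $A_j$. So for a smooth function $V$ of the observations, two applications of \eqref{eq:ibp} give
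\[
\E[V\mathcal S(\phi)]=\sum_j\E[A_j\,\partial_{w\chi_j}V]=\sum_j\E[\partial_{w\chi_j}(A_jV)]=\sum_j\E[VA_j\mathcal S_j].
\]
It remains to bound the conditional expectation of $\sum_jA_j\mathcal S_j$ given $\mathcal G$.

\emph{Step 4: a second averaging.} For an interval $I\subset W_j$ of the partition, with length $\tau$, let $A_I=\int_IK(t_j-r)e^{ik\cdot X_r}dr$. Then $|A_I|\le C\tau^\alpha$. Put $V_I=\mathcal M_I(A_I\mathcal S_j)$ if $I$ is free, and $V_I=A_I\mathcal S_j$ otherwise. We claim that $V_I$ is localized at $(t_j-h/2,h/3)$ with size
\begin{equation}\label{eq:size}
C\tau^\alpha h^{-H}\big((\xi\tau^H)^{-m}+\sqrt\tau\big).
\end{equation}
First, \eqref{eq:ibp} gives $\E[A_I\mathcal S_j\mid\F_{t_j-h/2}]=0$, and averaging preserves this. If $I$ is not free, then $\tau=\tau_0$ and the integrand after time $t_j+h/2$ is $A_Ie_jw$. The claim then follows from Lemma \ref{l:kernel}.

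Let $I$ be free. Then $A_I(X^z)=e^{i|k|\tau^Hz}A_I$. Since $w\cdot k^\circ=0$, the difference $R(z)=\mathcal S_j(X^z)-\mathcal S_j$ equals
\[
\int e_j\,w\cdot\vartheta\,du-\int\chi_j\big(\partial_wb(X^z)-\partial_wb(X)\big)\cdot dB-\int\chi_j\,\partial_wb(X^z)\cdot\theta\,du .
\]
It is $\F_{t_j+h/2}$-measurable. The first two integrands vanish outside $3I$, and $\int|\theta|\,du\le C\sqrt\tau$. So $\|R(z)\|_p\le Ch^{-H}\sqrt\tau$. After time $t_j+h/2$, the martingale $\mathcal S_{j,t}=\E[\mathcal S_j\mid\F_t]$ is driven by $w\cdot B$, and $\Lambda_t(z)$ by the independent component $k^\circ\cdot B$. For such $t$,
\[
\E[V_I\mid\F_t]=A_I\int e^{i|k|\tau^Hz}\big(\mathcal S_{j,t}+R(z)\big)\Lambda_t(z)\nu(z)\,dz .
\]
By \eqref{eq:osc}, its norm is bounded by \eqref{eq:size}. For the same reason, the norm of its It\^o integrand is bounded by \eqref{eq:size} multiplied by
\[
h^H|e_j(t)|+\tau^H|e_I(t)|\le Ch^{1+H}|L'(t-t_j-h/2)| .
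\]
This proves the claim.

At each level, split the variables $V_I$ into six families with at most one member for each $j$. Lemma \ref{l:orth} and \eqref{eq:taus} give
\[
\Big\|\sum_IV_I\Big\|_2\le C\sqrt{T/h}\;h^{-H}\sum_{l<l_*}\tau_l^\alpha\big(2^{-lmH}+\sqrt{\tau_l}\big)\le C\sqrt T\,(\tau_0/h)^\alpha=C\sqrt T\,\Gamma^{-\alpha/H}.
\]
This proves b).
\end{proof}

\subsubsection{Proof of Theorems \ref{th:lower} and \ref{th:design}}

Let $S_\xi^+$ contain one element of each pair $\{k,-k\}\subset S_\xi$. Take $w_k=k/|k|$ if $\mathcal B=\Theta_\nabla$, and a unit vector $w_k\perp k$ otherwise. Consider
\[
b_{\mathbf a}(x)=\sum_{k\in S_\xi^+}a_kw_k\cos(k\cdot x),\qquad|a_k|\le\bar a=c\,\xi^{-s-d/2}.
\]
If $c$ is small, then $b_{\mathbf a}\in\mathcal B$ and $\|b_{\mathbf a}\|_\infty\le\xi^{-1-\sigma}$.

The density of a path with respect to the law with zero drift is
\[
\exp\Big(\int b_{\mathbf a}(X)\cdot dZ-\frac12\int|b_{\mathbf a}(X)|^2dr\Big).
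\]
It is smooth in $\mathbf a$ in every $\mathbf L^p$, and the density of the observations is its conditional expectation. So the score for $a_k$ is $\E[\int\cos(k\cdot X)\,w_k\cdot dB\mid\mathcal G]$. Its variance is at most the quantity $\mathcal I$ of Proposition \ref{p:fisher}. Let $\mathcal I_{\rm tot}$ bound the sum of these variances over the paths, uniformly in $k$ and $\mathbf a$.

Give the $a_k$ independent priors with density $\bar a^{-1}\cos^2(\pi a_k/2\bar a)$ on $[-\bar a,\bar a]$. This density has Fisher information $\pi^2\bar a^{-2}$. By the van Trees inequality \cite{GL}, the Bayes quadratic risk for each $a_k$ is at least $(\mathcal I_{\rm tot}+\pi^2\bar a^{-2})^{-1}$. Bessel's inequality gives
\[
\sup_{b\in\mathcal B}\E_b\|\widetilde b-b\|^2\ge\frac{c\,\xi^d}{\mathcal I_{\rm tot}+\xi^{2s+d}} .
\]
On a regular grid, Proposition \ref{p:fisher} allows $\mathcal I_{\rm tot}=CNT(1+\xi h^H)^{-q}$. Taking $\xi=\Xi$ as in \eqref{eq:Xi} gives the bound $c\,\Xi^{-2s}$. For continuous observation we take $\mathcal I_{\rm tot}=NT$ and $\xi\asymp(NT)^{1/(2s+d)}$. This proves Theorem \ref{th:lower}.

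For a general design, extend to $1$ any horizon shorter than $1$. Part a) of Proposition \ref{p:fisher} then allows $\mathcal I_{\rm tot}=Cn\xi^{-1/H}$, and we take $\xi\asymp n^{1/(2s+d+1/H)}$. Finally, if $h\asymp n^{-1/(1+H(2s+d))}$ and $NT\asymp nh$, both terms of $r_q$ are of order $n^{-s/(2s+d+1/H)}$. Theorem \ref{th:upper} gives the last assertion of Theorem \ref{th:design}. \qed

\section{Appendix}

\begin{lemma}\label{l:kernel}
Assume \ref{A1}.

1) There is a locally integrable, completely monotone function $L$ with $L\star K=1$. For $0<u\le2$,
\[
L(u)\le Cu^{-\alpha},\qquad|L'(u)|\le Cu^{-1-\alpha},\qquad\int_u^\infty|K'|^2\le Cu^{2H-2}.
\]
The function $(u\wedge1)|L'(u)|$ is integrable on $(0,\infty)$.

2) For $\tau\le1$, the function $K-K(\cdot-\tau)$ has norm at most $C\tau^\alpha$ in $\mathbf L^1(\R)$, and at most $C\tau^H$ in $\mathbf L^2(\R)$. The function $L-L(\cdot-\tau)$ has norm at most $C\tau^{1-\alpha}$ in $\mathbf L^1(\R)$.

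3) Let $I$ have length $\tau\le1$, with $3I=(a,a+3\tau)$ and $a\ge0$. Let $\chi_I$ be the trapezoid equal to $1$ on $I$, to $0$ outside $3I$, and affine in between. Then $\chi_I=K\star e_I$, where $e_I=L\star\chi_I'$ vanishes before $a$ and satisfies
\begin{gather*}
|e_I|\le C\tau^{-\alpha},\qquad|e_I(t)|\le3\tau|L'(t-a-3\tau)|\quad\text{for }t>a+3\tau,\\
\|e_I\|_{\mathbf L^1}\le C\tau^{1-\alpha},\qquad\|e_I\|_{\mathbf L^2}\le C\tau^{-H}.
\end{gather*}
\end{lemma}

\begin{proof}
A locally integrable, completely monotone kernel with $K(0+)=\infty$ has a resolvent of the first kind which is a completely monotone function \cite[Chapter 5, Theorem 5.4]{GLS}. Monotonicity gives $L(u)\int_0^uK\le1$. Convexity gives $|L'(u)|\le2L(u/2)/u$, and the same inequality for $K$. Also $\int_u^\infty|K'|^2\le|K'(u)|K(u)$ and $\int_u^\infty|L'|\le L(u)$. This proves 1).

In 2), the $\mathbf L^1$ norms are at most $2\int_0^\tau K$ and $2\int_0^\tau L$ by monotonicity. The squared $\mathbf L^2$ norm is at most $2\int_0^\tau K^2+\tau^2\int_\tau^\infty|K'|^2$.

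In 3), we have $|e_I|\le\tau^{-1}\int_0^{3\tau}L$. After time $a+3\tau$, an integration by parts gives $e_I(t)=\int L'(t-r)\chi_I(r)\,dr$. Thus $\|e_I\|_{\mathbf L^1}\le C\tau^{1-\alpha}+3\tau L(\tau)$. The last bound follows from $\int e_I^2\le\|e_I\|_\infty\|e_I\|_{\mathbf L^1}$.
\end{proof}

Let $\tau\le1$. We say that a variable $V$ is \emph{localized at $(a,\tau)$ with size $\epsilon$} if $V=\int_a^{T+2}\zeta_t\cdot dB_t$, with $\|V\|_2\le\epsilon$ and
\[
\|\zeta_t\|_2\le\epsilon\,\tau^{1+H}|L'(t-a-3\tau)|\qquad\text{for }t\ge a+4\tau .
\]

\begin{lemma}\label{l:orth}
Let $V_1,\dots,V_p$ be localized at $(a_1,\tau),\dots,(a_p,\tau)$ with size $\epsilon$, where $|a_j-a_{j'}|\ge\tau$ for $j\ne j'$. Then $\|\sum_jV_j\|_2^2\le Cp\,\epsilon^2$.
\end{lemma}

\begin{proof}
Split the $j$-th integral at $a_j+4\tau$. Each time belongs to at most four of the intervals $[a_j,a_j+4\tau)$. By the It\^o isometry, the sum of the first parts has second moment at most $4p\,\epsilon^2$. Put $g_j(t)=\tau^{1+H}|L'(t-a_j-3\tau)|\one_{t\ge a_j+4\tau}$. Since $|L'|$ is nonincreasing,
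\[
\sum_jg_j\le\tau^{1+H}\big(|L'(\tau)|+\tau^{-1}L(\tau)\big)\le C\tau^{-1/2},\qquad\int g_j\le\tau^{1+H}L(\tau)\le C\tau^{1/2}.
\]
The sum of the second parts therefore has second moment at most $\epsilon^2\int(\sum_jg_j)^2\le Cp\,\epsilon^2$.
\end{proof}

\end{document}
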